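\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\begin{document}

\title{Spline-Assisted Coded Computing: Sharp Constants for Uniform Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In B-spline assisted coded computing (BSCC), a master reconstructs a smooth function on an interval from the evaluations of $N$ workers, up to $S$ of which straggle. Borah, Harshan and Lalitha state a uniform error bound $\mathcal O(S^5/N^2)$ for four times differentiable functions on Chebyshev nodes. We show that their reconstruction has error $\mathcal O((S+1)^4/N^4)$, and we find the best coefficient of the fourth derivative for every $S$. We also find the best bound on its operator norm for every mesh ratio. We then optimize over all evaluation points and all reconstructions. For functions on $[-1,1]$ whose $r$-th derivative is bounded by one, $r\ge2$, we determine the minimax uniform error exactly whenever $\lfloor N/(S+1)\rfloor=\lfloor N/(S+r)\rfloor\ge1$. When $S\to\infty$ and $S/N\to0$, it is asymptotic to $\kappa_r(S/N)^r$ with an explicit $\kappa_r$. The constant $\kappa_4=(8-3\sqrt5)/192$ is about $37.7$ times smaller than that of BSCC. In the same regime, limiting the operator norm to a large constant $\Lambda$ raises the minimax error by a factor $1+\Theta(\Lambda^{-1/(r-1)})$. A local spline reconstruction attains this trade-off.
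\end{abstract}

\section{Introduction}

Coded computing protects a distributed computation against slow workers, called \emph{stragglers}, by assigning redundant combinations of the data. Lagrange coded computing \cite{lcc} recovers polynomial functions exactly. For other functions, the master passes a curve $u(z)$ through the data and approximates $g(z)=f(u(z))$ from the values that arrive in time. Berrut Approximated Coded Computing (BACC) \cite{bacc} uses rational interpolation for this step and has an error bound $\mathcal O(S^3/N)$ with $N$ workers and $S$ stragglers. The smoothing-spline framework of \cite{letcc,gcc} has a mean-squared loss $\mathcal O(S^3/N^3)$. Recent extensions treat Byzantine workers \cite{rbacc,gccadv} and several target functions \cite{multi}.

Borah, Harshan and Lalitha \cite{bscc} introduced BSCC, which reconstructs $g$ by its natural cubic spline interpolant $Tg$. Their main result bounds the operator norm of $T$ by $C_1(N+2)h_{\max}/h_{\min}$, where $h_{\max}$ and $h_{\min}$ are the extreme knot spacings. From it they derive a uniform error bound of order $S^5/N^2$ for $g\in C^4$ on Chebyshev nodes. This leaves open how accurate BSCC really is, how accurate any scheme can be in the same norm, and how much accuracy must be given up for a bounded operator norm. We address all three questions.

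\subsection{Contributions}

Approximation theory already says much about orders of magnitude. Norm bounds for spline interpolation that depend only on the mesh ratio are classical \cite{cheney,bounding}, and the exact norm on the infinite uniform mesh is known \cite{richards}. Hall and Meyer \cite{hall} proved the sharp bound $\frac5{384}h_{\max}^4\|g^{(4)}\|_\infty$ for exact end conditions. Together with the decay of boundary effects \cite{kershaw}, it can be used to obtain a fourth-order rate. For a \emph{given} set of samples, the best reconstruction was found by Micchelli, Rivlin and Winograd \cite{mrw} and by Gaffney and Powell \cite{gaffney}. Our subject is the exact constants when the points are fixed first and some samples are lost afterwards.

For BSCC itself, we determine the best bound on $\|T\|$ for every mesh ratio, and the constant that replaces $5/384$ for every number of stragglers (see Section~\ref{sec:orig}). Our main result, Theorem~\ref{th:minimax}, concerns all schemes and every smoothness order $r\ge2$. It gives the minimax uniform error exactly when $\lfloor N/(S+1)\rfloor=\lfloor N/(S+r)\rfloor\ge1$, and its leading constant when $S\to\infty$ and $S/N\to0$. In the latter regime we determine the order of the excess error caused by a large, fixed bound on the operator norm. We also find the sharp constant, in probability, for independent stragglers (see Section~\ref{sec:all}). The stable scheme behind these results uses at most $2r$ responses per output (see Section~\ref{sec:new}).

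\section{Preliminaries on B-Splines}

Throughout, $r\ge2$ is an integer and $x_+=\max(x,0)$. We write $W^r$ for the functions on $[-1,1]$ with Lipschitz $(r-1)$-th derivative, so $C^r[-1,1]\subset W^r$. We put $\mathcal G_r=\{g\in W^r:\|g^{(r)}\|_\infty\le1\}$.

\begin{definition}
A \emph{perfect spline} of degree $r$ with knots $\xi_1<\dots<\xi_n$ is a function in $C^{r-1}(\mathbb R)$ whose $r$-th derivative is alternately $1$ and $-1$, starting with either sign, on the $n+1$ intervals cut out by the knots.
\end{definition}

\begin{definition}
The \emph{perfect B-spline} of degree $r$ is
\[
Q(x)=\frac1{r!}\Big[(x+1)_+^r+2\sum_{j=1}^r(-1)^j\Big(x+\cos\frac{j\pi}{r+1}\Big)_+^r+(-1)^{r+1}(x-1)_+^r\Big].
\]
\end{definition}

We use three classical facts.

\begin{fact}[\cite{schoenberg}]\label{f:Q}
$Q$ is a positive multiple of the B-spline with knots $-\cos\frac{j\pi}{r+1}$, $0\le j\le r+1$. It vanishes outside $(-1,1)$, is positive inside, and is largest at $0$.
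\end{fact}

\begin{fact}[\cite{mrw,gaffney}]\label{f:mrw}
Let $x_1<\dots<x_{2r}$. There is a perfect spline $\Pi$ of degree $r$, with $r$ knots $\xi_j\in(x_j,x_{j+r})$, that vanishes at these points. Any data at these points have a unique interpolating spline $s$ of degree $r-1$ with the simple knots $\xi_j$. If the data come from $g\in W^r$, then $|g-s|\le|\Pi|\,\|g^{(r)}\|_\infty$ on $[x_1,x_{2r}]$.
\end{fact}

We call $s$ the \emph{optimal interpolant} at $x_1,\dots,x_{2r}$.

\begin{fact}[\cite{tp,karlin}]\label{f:tp}
The matrix of values of consecutive B-splines at increasing points has nonnegative minors. Hence multiplication by this matrix, or by its transpose, does not increase the number of strict sign changes of a vector.
\end{fact}

Our bounds involve the quantities
\begin{equation}\label{eq:const}
\kappa_r=Q(0)=\frac1{r!}\Big[1+2\sum_{j=1}^{\lfloor r/2\rfloor}(-1)^j\cos^r\frac{j\pi}{r+1}\Big],\qquad
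\gamma=(r!\,\kappa_r)^{1/r},\qquad
\Psi_r(q)=\frac{\kappa_r}{(q-1+\gamma)^r}.
\end{equation}
Taylor's theorem at $-1$ gives $0<\gamma\le1$. For example, $\kappa_2=1/4$ and $\kappa_4=(8-3\sqrt5)/192$.

\section{Spline-Assisted Coded Computing}

We use the setting of \cite{bscc}. A master holds matrices $\mathbf X_0,\dots,\mathbf X_{K-1}$ and wants to approximate each $f(\mathbf X_j)$ with the help of $N$ workers, of which at most $S$ straggle.

\subsection{Encoding and Computation at the Workers}

The master forms an encoding function $u$ with $u(\beta_j)=\mathbf X_j$ at encoding points $\beta_j\in[-1,1]$. It fixes evaluation points $\alpha_0<\dots<\alpha_{N-1}$ in $[-1,1]$ and sends $u(\alpha_i)$ to worker $i$. With $g=f\circ u$, each worker $i$ in the set $\mathcal F$ of non-stragglers returns $g(\alpha_i)$. We call these $\alpha_i$ the \emph{surviving points}. Reconstruction is entrywise, so we take $g$ to be real-valued.

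\subsection{Function Reconstruction in BSCC}

BSCC outputs $Tg(\beta_j)$, where $Tg$ is the natural cubic spline interpolant at the surviving points. Thus its knots are the surviving points, and its second derivative vanishes at the first and last of them. Beyond these two points we continue $Tg$ linearly.

\subsection{Proposed Evaluation Points and Reconstruction}\label{sec:new}

Choose an integer $d\ge1$, put
\begin{equation}\label{eq:L}
L=S+1+2(r-1)d,\qquad w=\Big(\frac{N-1}L-2+\gamma\Big)^{-1},
\end{equation}
and assume $N\ge2L+1$. Let $\alpha_0=-1$. Give the first $L$ and the last $L$ spacings the length $\gamma w/L$, and all other spacings the length $2w/L$. By \eqref{eq:L}, $\alpha_{N-1}=1$.

The master outputs $Rg(\beta_j)$, where $Rg(z)$ is defined as follows. At a surviving point, it is the returned value. For any other $z$, list the surviving points on each side of $z$ by increasing distance from $z$.
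\begin{enumerate}
\item If both lists have more than $(r-1)d$ entries, select entries $1,1+d,\dots,1+(r-1)d$ of each. Evaluate at $z$ the optimal interpolant at these $2r$ points.
\item Otherwise, number all surviving points starting from the end of $[-1,1]$ on the short side. Select those numbered $1,1+d,\dots,1+(r-1)d$, and evaluate at $z$ their interpolating polynomial of degree less than $r$.
\end{enumerate}

Each output is a linear combination of at most $2r$ responses, with weights that do not depend on the data. The knots in step 1 solve a system of $r$ nonlinear equations; see \cite[Ch.~XIII]{pgs} for their computation. For $r=4$ the reconstruction uses cubic splines, as BSCC does, but its knots are no longer tied to the surviving points. The next proposition controls step 1 for every arrangement of the selected points.

\begin{proposition}\label{p:local}
Let $x_1<\dots<x_r<z<x_{r+1}<\dots<x_{2r}$, and let $s$ be the optimal interpolant of $g$ at the points $x_i$.
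\begin{enumerate}
\item[(i)] If $g\in W^r$, then $|g(z)-s(z)|\le\kappa_r\big(\frac{x_{2r}-x_1}2\big)^r\|g^{(r)}\|_\infty$.
\item[(ii)] For $1\le k\le r+1$, let $P_k$ be the polynomial of degree less than $r$ that interpolates $g$ at $x_k,\dots,x_{k+r-1}$. Then $\min_kP_k(z)\le s(z)\le\max_kP_k(z)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:local}.
\end{proof}

\section{Error Bounds}

\begin{definition}
A \emph{reconstruction} $A$ is any map, linear or not, from the returned values to functions. Its \emph{operator norm} $\|A\|$ is the least $\Lambda$ such that $\|Ag\|_\infty\le\Lambda\|g\|_\infty$ for every continuous $g$.
\end{definition}

\subsection{Sharp Bounds for BSCC}\label{sec:orig}

\begin{theorem}\label{th:norm}
Take all norms on the interval spanned by the surviving points, of which there are at least two.
\begin{enumerate}
\item[(i)] If their spacings satisfy $h_{\max}/h_{\min}\le\rho$, then
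\begin{equation}\label{eq:norm}
\|T\|\le1+\frac{3\rho^2}{2(1+\sqrt3\,\rho)}.
\end{equation}
For every $\rho\ge1$, the right side is the supremum of $\|T\|$ over all such meshes.
\item[(ii)] If $N\ge2S+4$, then for any evaluation points some set of $S$ stragglers gives $\|T\|\ge(S+1)/50$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:norm}.
\end{proof}

Since $T$ is a linear projection onto the natural splines, part (i) gives
\begin{equation}\label{eq:leb}
\|g-Tg\|_\infty\le\Big(2+\frac{3\rho^2}{2(1+\sqrt3\,\rho)}\Big)D_{\rm nat}(g)
\end{equation}
for continuous $g$, where $D_{\rm nat}(g)$ is the distance from $g$ to the natural cubic splines with the given knots.

\begin{remark}
Theorem 2 and Corollary 1 of \cite{bscc} bound the error by multiples of the distance to \emph{all} cubic splines and of $\|g^{(4)}\|_\infty$, respectively. Both statements need a correction. For $g(z)=z^2$ both quantities vanish, yet $Tg\ne g$ because of the end conditions. Inequality \eqref{eq:leb} and the next theorem give corrected forms.
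\end{remark}

Define
\[
\varphi(t)=1+\frac{4t(1+\sqrt3\,t^2)}{\sqrt3+t},\qquad c_S=\frac1{384}\,\varphi\Big(\frac1{S+1}\Big).
\]
The constant $c_S$ decreases from the Hall--Meyer value $c_0=5/384$ to $1/384$.

\begin{theorem}\label{th:cheb}
Let $\alpha_i=-\cos\frac{i\pi}{N-1}$, $N\ge S+2$, and $\tau=\frac{(S+1)\pi}{N-1}$. For every set of at most $S$ stragglers and every $g\in W^4$, we have on $[-1,1]$
\begin{equation}\label{eq:cheb}
\|g-Tg\|_\infty\le\tau^4\Big(c_S\|g^{(4)}\|_\infty+\frac65\|g''\|_\infty\Big).
\end{equation}
The coefficient $c_S$ is best possible. Whenever $N\to\infty$ and $S/N\to0$, there are sets of $S$ consecutive stragglers and functions $g_N\in\mathcal G_4$ with $\|g_N''\|_\infty\to0$ and $\|g_N-Tg_N\|_\infty\ge(c_S-o(1))\tau^4$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:cheb}.
\end{proof}

The grid used in \cite{bscc} is this grid for $N+1$ workers with one endpoint removed. It is therefore covered by \eqref{eq:cheb} with $(N+1,S+1)$ in place of $(N,S)$.

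\subsection{Optimal Error over All Schemes}\label{sec:all}

\begin{definition}
A \emph{scheme} consists of $N$ evaluation points and a reconstruction $A_{\mathcal F}$ for each set $\mathcal F$ of non-stragglers. The \emph{minimax error} is
\[
E_r(N,S)=\inf_{\text{schemes}}\ \max_{|\mathcal F|\ge N-S}\ \sup_{g\in\mathcal G_r}\|g-A_{\mathcal F}g\|_\infty,
\]
with the norm taken on $[-1,1]$. We write $E_r(N,S,\Lambda)$ when we also require $\|A_{\mathcal F}\|\le\Lambda$ for all these $\mathcal F$.
\end{definition}

\begin{theorem}\label{th:minimax}
For $r\ge2$, $S\ge0$ and $N\ge S+r$,
\begin{equation}\label{eq:minimax}
\Psi_r\Big(\Big\lfloor\frac N{S+1}\Big\rfloor\Big)\le E_r(N,S)\le\Psi_r\Big(\Big\lfloor\frac N{S+r}\Big\rfloor\Big).
\end{equation}
In particular, $E_r(N,S)=\kappa_r(q-1+\gamma)^{-r}$ if both integer parts equal $q$. If $S\to\infty$ and $S/N\to0$, then $E_r(N,S)=(\kappa_r+o(1))(S/N)^r$.
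\end{theorem}
\begin{proof}
See Appendix~\ref{a:minimax}.
\end{proof}

The exact formula applies for all large $N$ if $N/S$ tends to a finite limit greater than $1$ that is not an integer. The upper bound in \eqref{eq:minimax} uses nearly coincident points and gives no control of the operator norm. The next theorem shows that the lower bound cannot be approached with a bounded norm, and that the scheme of Section~\ref{sec:new} controls both quantities.

\begin{theorem}\label{th:stable}
Let $r\ge2$.
\begin{enumerate}
\item[(i)] For $N\ge S+1$ and $\Lambda>1$,
\[
E_r(N,S,\Lambda)\ge\Psi_r\Big(\Big\lfloor\frac N{S+1}\Big\rfloor\Big)\Big(1-(\gamma^r/\Lambda)^{1/(r-1)}\Big)^{1-r}.
\]
\item[(ii)] Let $L$ and $w$ be as in \eqref{eq:L}, with $N\ge2L+1$. Suppose that any $L$ consecutive workers include at most $S$ stragglers. Then the proposed scheme satisfies
\[
\|R\|\le\Lambda_d:=r\Big(\frac{2L}{\gamma d}\Big)^{r-1},\qquad
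\|g-Rg\|_\infty\le\Psi_r\Big(\frac{N-1}L-1\Big)\|g^{(r)}\|_\infty\quad(g\in W^r).
\]
For continuous $g$, the error is at most $(1+\Lambda_d)D(g)$. Here $D(g)$ is the largest error of best uniform approximation to $g$ by polynomials of degree less than $r$ on a subinterval of length at most $2w$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:stable}.
\end{proof}

If $d$ is proportional to $S+1$, then $\Lambda_d$ is bounded independently of $N$ and $S$. By Theorem~\ref{th:norm}(ii), no choice of evaluation points gives BSCC this property. We have not optimized the constant in $\Lambda_d$, but its exponent is correct in the following sense.

\begin{corollary}\label{c:trade}
For each $r\ge2$ there are $b_r,B_r>0$ such that, for every sufficiently large fixed $\Lambda$, as $S\to\infty$ and $S/N\to0$,
\[
1+b_r\Lambda^{-1/(r-1)}-o(1)\le\frac{E_r(N,S,\Lambda)}{\kappa_r(S/N)^r}\le1+B_r\Lambda^{-1/(r-1)}+o(1).
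\]
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{th:stable}(i), since $(1-\theta)^{1-r}\ge1+(r-1)\theta$. For the upper bound, let $\varepsilon=2(2r-1)\gamma^{-1}(r/\Lambda)^{1/(r-1)}$, which is at most $1$ for large $\Lambda$. Take $d=\lceil\varepsilon(S+1)\rceil$. Then $L/d\le(2r-1)/\varepsilon$, so $\Lambda_d\le\Lambda$. Since $L/S\to1+2(r-1)\varepsilon$, part (ii) bounds the ratio by $(1+2(r-1)\varepsilon)^r+o(1)$.
\end{proof}

Theorem~\ref{th:stable}(ii) restricts the stragglers only locally, so it also applies when a constant fraction of the workers straggle at random.

\begin{corollary}\label{c:random}
Let each worker straggle independently with a fixed probability $p\in(0,1)$. Let $\mathcal E=\sup_{g\in\mathcal G_r}\|g-A_{\mathcal F}g\|_\infty$ for the resulting set $\mathcal F$, and put $e_N=\kappa_r(N^{-1}\log_{1/p}N)^r$. Fix $\varepsilon>0$. Every sequence of schemes has $\mathcal E\ge(1-\varepsilon)e_N$ with probability tending to one. With suitable parameters, the proposed scheme has $\mathcal E\le(1+\varepsilon)e_N$ with probability tending to one.
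\end{corollary}
\begin{proof}
See Appendix~\ref{a:random}.
\end{proof}

\subsection{Error Bounds Comparison with Earlier Schemes}

For a fixed $g\in C^4$, Theorem~\ref{th:cheb} replaces the order $S^5/N^2$ of \cite{bscc} by $(S+1)^4/N^4$ for the same reconstruction. The proposed scheme also removes the dependence on $g''$. When $S\to\infty$ and $S/N\to0$, the ratio of the sharp fourth-derivative coefficient of BSCC to the minimax error satisfies
\[
\frac{c_S\tau^4}{E_4(N,S)}\longrightarrow\frac{\pi^4}{384\kappa_4}=\frac{\pi^4}{2(8-3\sqrt5)}\approx37.7 .
\]
A factor $(\pi/2)^4\approx6.09$ comes from the wide central spacing of the Chebyshev nodes. The remaining factor $1/(24\kappa_4)\approx6.19$ comes from the reconstruction.

The bounds $\mathcal O(S^3/N^3)$ and $\mathcal O(\log_{1/p}^3(N)/N^3)$ of \cite{gcc}, for worst-case and independent stragglers, concern the mean-squared error at the encoding points. They assume only second-order smoothness, so they are not directly comparable with our fourth-order bounds.

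Our upper bounds hold at every encoding point. Our lower bounds concern the uniform error, which is the criterion of \cite{bacc,bscc}. They do not apply to designs judged only at $K$ known encoding points, where replication is exact once $N\ge K(S+1)$.

\section{Numerical Illustration}

Table~\ref{tab} evaluates our formulas for $r=4$; it does not report simulations. The entries are coefficients of $\|g^{(4)}\|_\infty$, and the BSCC column omits the additional $g''$ term. As an instance of the exact formula, $N=100$ and $S=20$ give $q=4$ and $E_4(100,20)=\kappa_4/(3+\gamma)^4\approx3.86\times10^{-5}$.

\begin{table}[h]
\centering
\caption{Error bounds for $r=4$.}\label{tab}
\begin{tabular}{rrccc}
\toprule
$N$&$S$&BSCC, $c_S\tau^4$&Proposed, $d=1$&Lower bound for all schemes\\
\midrule
$100$&$9$&$3.2\times10^{-5}$&$1.2\times10^{-5}$&$7.8\times10^{-7}$\\
$1000$&$49$&$1.7\times10^{-6}$&$9.1\times10^{-8}$&$4.5\times10^{-8}$\\
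$10000$&$199$&$4.1\times10^{-8}$&$1.4\times10^{-9}$&$1.1\times10^{-9}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Future Work}

Two constants remain undetermined. For fixed $S\ge1$ and $N\to\infty$, the two sides of \eqref{eq:minimax} differ by the factor $((S+r)/(S+1))^r$. Also, Corollary~\ref{c:trade} gives the order of the cost of stability but not its coefficient.

\appendices

\section{Proof of Proposition~\ref{p:local}}\label{a:local}

(i) By Fact~\ref{f:mrw}, it suffices to bound $|\Pi(z)|$. After rescaling, $x_1=-1$ and $x_{2r}=1$. We use the standard method of comparing perfect splines by counting zeros.

If $v\in C^{r-1}(\mathbb R)$ and $v^{(r-1)}$ is strictly monotone on each of $r+1$ intervals covering $\mathbb R$, then Rolle's theorem shows that $v^{(k)}$ has at most $2r-k$ distinct zeros for $0\le k\le r-1$. Hence $\Pi$ vanishes only at the $x_i$. These zeros are simple, since $\Pi'$ already has $2r-1$ zeros strictly between them.

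Delete one point to the right of $z$, and add a point $x^*$ to the right of all $2r$ points. Let $\Pi_*$ be the perfect spline of the new set. We claim that $|\Pi(z)|\le|\Pi_*(z)|$. Normalize both splines to be positive near $+\infty$, so that both have sign $(-1)^r$ at $z$. If the claim fails, then $c=\Pi_*(z)/\Pi(z)$ lies in $(0,1)$. The function $v=\Pi_*-c\Pi$ has an $r$-th derivative of the same sign as $\Pi_*^{(r)}$, so it has at most $2r$ zeros. It vanishes at $z$ and at the $2r-1$ common points, all of which lie to the left of $x^*$. Moreover, $v(x^*)=-c\Pi(x^*)<0$ and $v\to+\infty$ at $+\infty$. This gives one zero too many and proves the claim.

Apply the claim $r$ times, and its mirror image $r$ times. For any $\varepsilon>0$, we obtain a perfect spline $\Pi_\varepsilon$ with $r$ zeros in each of $(-1-\varepsilon,-1)$ and $(1,1+\varepsilon)$, such that $|\Pi(z)|\le|\Pi_\varepsilon(z)|$. Every derivative of order $k<r$ has a zero in each of these intervals, so $|\Pi_\varepsilon^{(k)}(\pm1)|\le\varepsilon^{r-k}$. By the Arzel\`a--Ascoli theorem, along some sequence $\varepsilon\to0$ these splines converge in $C^{r-1}[-1,1]$ to a function $v\in\mathcal G_r$ with $r$-fold zeros at $\pm1$.

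Suppose that $|v(z)|>Q(z)$, and put $c=Q(z)/v(z)$. Then $Q-cv$ vanishes at $z$ and has $r$-fold zeros at $\pm1$. By induction, its $k$-th derivative has at least $k+3$ distinct zeros in $[-1,1]$ for $k\le r-1$. But $|c|<1$, so $(Q-cv)^{(r-1)}$ is strictly monotone on each of $r+1$ subintervals and cannot have $r+2$ zeros. Hence $|\Pi(z)|\le|v(z)|\le Q(z)\le\kappa_r$.

(ii) Let $t_1<\dots<t_{2r+1}$ be the points $x_i$ together with $z$. Newton's remainder formula gives
\[
s(z)-P_k(z)=D_k\prod_{i=k}^{k+r-1}(z-x_i),\qquad D_k=s[t_k,\dots,t_{k+r}],
\]
where the product has sign $(-1)^{k-1}$. If (ii) fails, the left sides are nonzero and have a common sign. Then $D_1,\dots,D_{r+1}$ has $r$ strict sign changes.

Write $s$ as a polynomial of degree less than $r$ plus $\sum_{j=1}^r\nu_j(x-\xi_j)_+^{r-1}$. The divided-difference definition of B-splines gives
\[
(t_{k+r}-t_k)D_k=\sum_{j=1}^r\nu_jB_{k,r-1}(\xi_j),
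\]
where $B_{k,r-1}$ is the B-spline with knots $t_k,\dots,t_{k+r}$. By Fact~\ref{f:tp}, this sequence has at most $r-1$ strict sign changes, a contradiction. \qed

\section{Proof of Theorem~\ref{th:norm}}\label{a:norm}

\emph{An elimination recursion.} We first record a form of tridiagonal elimination that is also used in Appendix~\ref{a:cheb}. Let $v\in C^2$ have slopes $m_0,m_1$ at the ends of a knot interval $[x,x+h]$. Define $\lambda_0,\lambda_1$ by
\begin{equation}\label{eq:lam}
hv''(x)=-4m_0-2m_1+\lambda_0,\qquad hv''(x+h)=2m_0+4m_1+\lambda_1.
\end{equation}
Say that $v$ has \emph{state} $(k,a)$ at a knot, with $k\ge0$, if $v''=k(v'-a)$ there. We allow $k=\infty$, meaning $v'=a$, and then read the formulas as limits. Eliminating $m_0$ shows that a state $(k,a)$ at $x$ gives the following state at $x+h$, where $y=kh$:
\begin{equation}\label{eq:sweep}
k^+=\frac{4(3+y)}{h(4+y)},\qquad a^+=-\frac{2ya+2\lambda_0+(4+y)\lambda_1}{4(3+y)}.
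\end{equation}
Here $k^+$ increases with $k$ and decreases with $h$. For $h=1$, the map $k\mapsto k^+$ is a contraction with fixed point $2\sqrt3$. The coefficient of $a$ in $a^+$ has modulus at most $1/2$.

Fix a knot interval $[x,x+H]$. Run \eqref{eq:sweep} towards it from the left end and, after reflection, from the right end. This gives states $(k_0,a_0)$ and $(k_1,a_1)$. With $y_j=k_jH$, the inward slopes $\sigma_0=v'(x)$ and $\sigma_1=-v'(x+H)$ satisfy
\begin{equation}\label{eq:two}
(4+y_j)\sigma_j-2\sigma_{1-j}=\lambda_j+y_ja_j,\qquad j=0,1.
\end{equation}
For an index $j$ that maximizes $|\sigma_j|$, this implies
\begin{equation}\label{eq:max}
|\sigma_j|\le\frac{|\lambda_j|+y_j|a_j|}{2+y_j}.
\end{equation}
The cubic with zero end values and these slopes is, at $x+tH$,
\begin{equation}\label{eq:bubble}
Ht(1-t)\big((1-t)\sigma_0+t\sigma_1\big),
\end{equation}
and its modulus is at most $\frac H4\max_j|\sigma_j|$.

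\emph{The upper bound.} Scale so that $h_{\min}=1$, and let $v=Tg$ with $\|g\|_\infty\le1$. On a cubic piece with divided difference $\Delta$, we have $\lambda_0=-\lambda_1=6\Delta$ and $|\Delta|\le2/h$. Thus
\begin{equation}\label{eq:aplus}
a^+=\frac{3\Delta(2+y)-ya}{2(3+y)}.
\end{equation}
The natural end conditions give the initial state $(0,0)$. The inequalities $k\le2\sqrt3$ and $|a|\le2\sqrt3$ are preserved. For $k$, this follows from monotonicity. For $a$, we use $6/h+3k\le6\sqrt3+\sqrt3k\le6\sqrt3+\sqrt3y$ to get
\[
|a^+|\le\frac{6/h+3k+\sqrt3y}{3+y}\le2\sqrt3 .
\]

On $[x,x+H]$, split $v$ into two cubics using the linearity of \eqref{eq:two}. The first has the end values of $v$ and the slopes obtained with $a_0=a_1=0$, namely
\[
m_j=\frac{6\Delta(2+y_{1-j})}{(4+y_0)(4+y_1)-4}.
\]
These lie between $0$ and $3\Delta/2$. The Bernstein coefficients of this cubic therefore lie between its end values, so its modulus is at most $1$. The second cubic is \eqref{eq:bubble}, with the slopes obtained with $\lambda_0=\lambda_1=0$. By \eqref{eq:max} and $y_j\le2\sqrt3H$, they are at most $6H/(1+\sqrt3H)$ in modulus. Hence $|v|\le1+3H^2/(2+2\sqrt3H)$. This increases with $H$, and $H\le\rho$, which proves \eqref{eq:norm}.

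\emph{Sharpness.} Put $n$ unit intervals on each side of an interval of length $\rho$. Take the value $1$ at both ends of the central interval, and alternate between $-1$ and $1$ outwards. By \eqref{eq:aplus}, $a^+$ has the sign of the value at the new knot, and
\[
|a^+|=\frac{6(2+k)+k|a|}{2(3+k)}.
\]
For $k=2\sqrt3$ this contraction has fixed point $2\sqrt3$. So both states tend to $(2\sqrt3,2\sqrt3)$ as $n\to\infty$. By \eqref{eq:two}, $\sigma_j\to6\rho/(1+\sqrt3\rho)$, and the value at the midpoint tends to the right side of \eqref{eq:norm}.

\emph{Part (ii).} Scale a shortest interval $[\alpha_i,\alpha_{i+1}]$ to length $1$. At least $S+1$ further intervals lie on one side of it, say the right. Remove the $S$ points after $\alpha_{i+1}$, creating a knot interval of length $H\ge S+1$. Let $v$ interpolate $1$ at $\alpha_{i+1}$ and $0$ at the other surviving points, so $\|v\|_\infty\le\|T\|$. By \eqref{eq:sweep} and \eqref{eq:aplus}, its state at $\alpha_{i+1}$ has $k\ge3$ and $a\ge1$. Markov's inequalities for a cubic on the long interval give, at this knot,
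\[
1\le|v'|+\tfrac13|v''|\le\Big(\frac{18}H+\frac{32}{H^2}\Big)\|v\|_\infty\le\frac{50}{S+1}\|T\|.
\]
This proves (ii). \qed

\section{Proof of Theorem~\ref{th:cheb}}\label{a:cheb}

Let $x_0<\dots<x_{M-1}$ be the surviving points, with $h_i=x_{i+1}-x_i$. Let $\widetilde Tg$ be the cubic spline interpolant that also matches $g'$ at $x_0$ and $x_{M-1}$, and put $v=g-\widetilde Tg$. As in \cite{hall}, we split $v$ on each interval into a Hermite remainder and a term determined by the slopes.

\emph{Step 1: $|v|\le c_S\tau^4\|g^{(4)}\|_\infty$ on $[x_0,x_{M-1}]$.} Measure lengths in units of $\pi/(N-1)$, so that consecutive evaluation points are at most $1$ apart. Normalize $\|g^{(4)}\|_\infty\le12$. Since $v$ vanishes at the knots, integration by parts in \eqref{eq:lam} gives
\[
\lambda_0=h^3\!\int_0^1t(1-t)^2g^{(4)}(x+th)\,dt,\qquad
\lambda_1=h^3\!\int_0^1t^2(1-t)g^{(4)}(x+th)\,dt .
\]
Thus $|\lambda_j|\le h^3$.

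Fix a knot interval of length $H$ that contains $n$ missing points. Then $H\le n+1$, and every other knot interval has length at most $W=S-n+1$. The initial state is $(\infty,0)$. The recursion \eqref{eq:sweep} preserves $k\ge2\sqrt3/W$ by monotonicity. It also preserves $|a|\le W^3/2$, because
\[
|a^+|\le\frac{yW^3+(6+y)W^3}{4(3+y)}=\frac{W^3}2 .
\]
On the fixed interval, $v$ equals \eqref{eq:bubble} plus a Hermite remainder of modulus at most $12H^4/384$. By \eqref{eq:max},
\[
32|v|\le H^4+4H\sup_{y\ge2\sqrt3H/W}\frac{2H^3+yW^3}{2+y}.
\]
Put $G(A,B)=A^4\varphi(B/A)$. If $H\ge W$, the supremum is attained at the smallest $y$, and the right side equals $G(H,W)$.

If $H<W$, put $H_1=\max(H,1)\le W$. The right side is at most $H_1^4+4H_1W^3$, which is at most $G(W,H_1)$. Indeed,
\[
(\sqrt3+t)(\varphi(t)-4t-t^4)=(1-t)\big[\sqrt3-(3\sqrt3-5)t-(3\sqrt3-1)t^2+(1+\sqrt3)t^3+t^4\big].
\]
On $[0,1]$ the bracket is at least $1.73-0.2t-(4.2t^2-2.7t^3)$. This decreasing function is positive at $t=1$.

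In both cases $32|v|\le G(A,B)$ for some $1\le B\le A$ with $A+B\le S+2$. For $t=B/A$, we have $\partial_BG=A^3\varphi'(t)$ and $\partial_AG=A^3(4\varphi(t)-t\varphi'(t))$. Moreover, on $[0,1]$,
\begin{align*}
\tfrac14(\sqrt3+t)^2\varphi'&=\sqrt3+9t^2+2\sqrt3t^3>0,\\
\tfrac14(\sqrt3+t)^2\big(4\varphi-(1+t)\varphi'\big)&=3-\sqrt3+5\sqrt3t-4t^2-(2\sqrt3-3)t^3+2\sqrt3t^4>0,
\end{align*}
where the last inequality uses $5\sqrt3>4+(2\sqrt3-3)$. Hence $0<\partial_BG<\partial_AG$, and
\[
G(A,B)\le G(A+B-1,1)\le G(S+1,1)=384\,c_S(S+1)^4 .
\]
Undoing the normalization proves Step 1.

\emph{Step 2: the end conditions.} The second derivatives $\mu_i$ of either spline at the knots satisfy
\[
\frac{h_{i-1}\mu_{i-1}+h_i\mu_{i+1}}{h_{i-1}+h_i}+2\mu_i=6g[x_{i-1},x_i,x_{i+1}].
\]
The left end equation is $\mu_0=0$ for $Tg$, and $2\mu_0+\mu_1=6g[x_0,x_0,x_1]$ for $\widetilde Tg$. The right end is symmetric. Considering an index of largest $|\mu_i|$ shows that both splines have second derivative bounded by $3\|g''\|_\infty$.

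Their difference vanishes at the knots and satisfies the homogeneous interior equations. For a homogeneous solution with $\mu_{M-1}=0$, backward induction gives $|\mu_i|\le|\mu_{i-1}|/2$. By symmetry and linearity, on $[x_i,x_{i+1}]$,
\[
|\widetilde Tg-Tg|\le\tfrac38h_i^2\big(2^{-i}+2^{-(M-2-i)}\big)\|g''\|_\infty .
\]
Since $x_i\ge\alpha_i$, at most $S$ points are missing, and $\sin\theta\le\theta$, we have
\[
h_i\le\frac{\pi^2}{2(N-1)^2}\big((i+1+S)^2-i^2\big)\le\frac{\tau^2}2(2i+1).
\]
The largest value of $(2i+1)^22^{-i}$ for integers $i\ge0$ is $25/4$. Using the same estimate from the right end, we get
\begin{equation}\label{eq:diff}
|\widetilde Tg-Tg|\le\tfrac{75}{64}\tau^4\|g''\|_\infty .
\end{equation}
With Step 1, this proves \eqref{eq:cheb} on $[x_0,x_{M-1}]$.

The function $g-Tg$ has second derivative bounded by $4\|g''\|_\infty$ on $[-1,1]$. It vanishes at $x_0$ and $x_1$, which lie in $[-1,-1+\tau^2/2]$. So its modulus on $[-1,x_0]$ is at most $\tau^4\|g''\|_\infty/2$. The right end is symmetric.

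\emph{Step 3: sharpness.} Remove $S$ consecutive points so that the resulting knot interval contains $0$. Let $g_N^{(4)}$ equal $1$ on this interval and alternate in sign on successive knot intervals. Let $g_N''$ and $g_N'''$ vanish at its midpoint. The other interval lengths decrease outwards, so the alternating series estimate gives $\|g_N'''\|_\infty\le2\tau$. Hence $\|g_N''\|_\infty\le4\tau\to0$.

In the normalization of Step 1, $\lambda_0=\lambda_1=\pm h^3$. By \eqref{eq:sweep}, $a^+$ has the sign opposite to $g_N^{(4)}$ on the interval just traversed, and
\[
|a^+|=\frac{2y|a|+(6+y)h^3}{4(3+y)}.
\]
As $\tau\to0$, the central length satisfies $H/(S+1)\to1$, and the lengths of any fixed number of neighbouring intervals tend to $1$. On these intervals the states are bounded, because $k^+\le4/h$ and $|a|\le1/2$. The contraction properties of \eqref{eq:sweep} therefore give $(k_j,a_j)\to(2\sqrt3,1/2)$.

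Applied to the smaller slope, \eqref{eq:two} gives $\min_j\sigma_j\ge(1-o(1))(H^3+\sqrt3H)/(2+2\sqrt3H)$. At the midpoint,
\[
32v=H^4+4H(\sigma_0+\sigma_1)\ge(1-o(1))G(S+1,1).
\]
In the original units this reads $v\ge(c_S-o(1))\tau^4$. By \eqref{eq:diff}, replacing $\widetilde T$ by $T$ changes the error by $o(\tau^4)$. \qed

\section{Proof of Theorem~\ref{th:minimax}}\label{a:minimax}

For an integer $q\ge1$, put $w=1/(q-1+\gamma)$. Then
\begin{equation}\label{eq:budget}
2\gamma w+2(q-1)w=2,\qquad\kappa_rw^r=\frac{(\gamma w)^r}{r!}=\Psi_r(q).
\end{equation}

\emph{Lower bound.} Take any scheme, and let $q=\lfloor N/(S+1)\rfloor$. Put $y_j=\alpha_{j(S+1)-1}$ for $1\le j\le q$. Each of the gaps $[-1,y_1)$, $(y_j,y_{j+1})$ and $(y_q,1]$ contains at most $S$ evaluation points. By \eqref{eq:budget}, either an inner gap has length at least $2w$, or an end gap has length at least $\gamma w$. Let all workers in that gap straggle.

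For $\eta\ge0$, define $g_\eta\in\mathcal G_r$ by
\begin{equation}\label{eq:test}
g_\eta(z)=\big((1+\eta)w\big)^rQ\Big(\frac{z-z_0}{(1+\eta)w}\Big)
\qquad\text{or}\qquad
g_\eta(z)=\frac{\big((1+\eta)\gamma w-|z-z_0|\big)_+^r}{r!}.
\end{equation}
The first formula is for an inner gap with midpoint $z_0$. The second is for an end gap containing $z_0=\pm1$. In both cases $g_\eta(z_0)=(1+\eta)^r\Psi_r(q)$.

The functions $g_0$ and $-g_0$ vanish at all surviving points, so they have the same reconstruction. For one of them, the error at $z_0$ is at least $\Psi_r(q)$.

\emph{Upper bound.} Now let $q=\lfloor N/(S+r)\rfloor$, and take a small $\varepsilon>0$. Place $S+r$ distinct points within $\varepsilon$ of each centre $-1+\gamma w+2jw$, $0\le j<q$. Ignore any remaining workers. Every cluster retains at least $r$ surviving points.

If $z$ lies between two consecutive centres and is more than $\varepsilon$ from both, use the optimal interpolant at $r$ surviving points from each of the two clusters. By Proposition~\ref{p:local}(i), the error on $\mathcal G_r$ is at most $\kappa_r(w+\varepsilon)^r$. Every other $z$ is within $\gamma w$ of a centre. Polynomial interpolation at $r$ surviving points of that cluster has error at most $(\gamma w+\varepsilon)^r/r!$. Letting $\varepsilon\to0$ and using \eqref{eq:budget} proves \eqref{eq:minimax}.

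If $S\to\infty$ and $S/N\to0$, both integer parts are $(1+o(1))N/S$. This gives the last assertion. \qed

\section{Proof of Theorem~\ref{th:stable}}\label{a:stable}

(i) Use $q$, the straggler set and the functions \eqref{eq:test} from the lower bound in Appendix~\ref{a:minimax}. By Taylor's theorem at the edge of the support, the returned values of $g_\eta$ have modulus at most $(\eta w)^r/r!=\Psi_r(q)(\eta/\gamma)^r$. The same values come from a continuous piecewise linear function whose norm obeys this bound. Hence the reconstruction is bounded by $\Lambda\Psi_r(q)(\eta/\gamma)^r$, and the error at $z_0$ is at least
\[
\Psi_r(q)\big[(1+\eta)^r-\Lambda(\eta/\gamma)^r\big].
\]
With $\theta=(\gamma^r/\Lambda)^{1/(r-1)}<1$ and $\eta=\theta/(1-\theta)$, the bracket equals $(1-\theta)^{1-r}$.

(ii) Now $w$ is given by \eqref{eq:L}, so $\kappa_rw^r=\Psi_r(\frac{N-1}L-1)$. Any $L$ consecutive evaluation points include at least $2(r-1)d+1$ surviving points. In particular, the two lists in Section~\ref{sec:new} cannot both be short. The claims are trivial at a surviving point, so let $z$ be any other point.

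In step 1 of the reconstruction, exactly $2(r-1)d$ surviving points lie strictly between the two outermost selected points. Fewer than $L$ evaluation points therefore lie strictly between them. They are thus at most $L$ spacings apart, a distance of at most $2w$. Proposition~\ref{p:local}(i) bounds the error by $\kappa_rw^r\|g^{(r)}\|_\infty$.

In step 2, suppose that the left list is short. The first $L$ evaluation points include more than $(r-1)d$ surviving points. So $z$ and all selected points lie in $[-1,-1+\gamma w]$. The interpolation error is at most $(\gamma w)^r\|g^{(r)}\|_\infty/r!$, which is the same bound. The right end is symmetric.

For the operator norm, Proposition~\ref{p:local}(ii) reduces both steps to bounding, at $z$, a polynomial interpolant at $r$ selected points. Each Lagrange basis polynomial is a product of $r-1$ factors $(z-x_j)/(x_i-x_j)$. In step 1, a factor has modulus at most $1$ if $x_i$ and $x_j$ are on opposite sides of $z$. In all other cases $|x_i-x_j|\ge d\gamma w/L$ and $|z-x_j|\le2w$. So every factor has modulus at most $2L/(\gamma d)$, and $|Rg(z)|$ is at most $\Lambda_d$ times the largest modulus of a selected value.

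Finally, $g\mapsto Rg(z)$ is linear and reproduces polynomials of degree less than $r$. It uses only points in an interval of length at most $2w$ that contains $z$. Subtracting a best polynomial approximation on that interval gives the bound $(1+\Lambda_d)D(g)$. \qed

\section{Proof of Corollary~\ref{c:random}}\label{a:random}

Fix a small $\delta>0$. For the upper bound, take $d=1$ and $S=\lceil(1+\delta)\log_{1/p}N\rceil$. The probability that some $L$ consecutive workers include more than $S$ stragglers is at most
\[
N\binom L{S+1}p^{S+1}\le L^{2r-2}N^{-\delta}\to0 .
\]
Outside this event, Theorem~\ref{th:stable}(ii) gives $\mathcal E\le((1+\delta)^r+o(1))e_N$.

For the lower bound, let $k=\lfloor(1-\delta)\log_{1/p}N\rfloor$. Cutting $[-1,1]$ at every $k$-th evaluation point gives at most $N/k+1$ gaps, each containing fewer than $k$ points. Put $w=(1-\delta)/(N/k+1)$, and call a gap long if its length is at least $2w$. The long gaps have total length at least $2\delta$.

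Suppose that there are at least $N^{1-\delta/2}$ long gaps. Each loses all its points with probability at least $p^k\ge N^{\delta-1}$, independently of the others. So some long gap does so with probability at least $1-\exp(-N^{\delta/2})$. If instead there are fewer long gaps, one of them has length at least $2\delta N^{\delta/2-1}$. It contains an open interval without evaluation points of length at least $2\delta N^{\delta/2-1}/k$, which exceeds $2w$ for large $N$.

In either case, with probability tending to one, some open interval of length $2w$ has no surviving point. Let $z_0$ be its midpoint. The functions $\pm w^rQ((z-z_0)/w)$ then force $\mathcal E\ge\kappa_rw^r=((1-\delta)^{2r}-o(1))e_N$. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. \qed

\end{document}
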